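# Commutative Rules of Cellular Learning Automata and Tilings of the Lattice

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In this paper, we determine the neighborhoods for which every commutative rule of a cellular learning automaton has a deterministic compatible configuration, that is, a pure Nash equilibrium. Suppose that the lattice is finite, or that the neighborhood surrounds its cell. Then every rule that is symmetric in its arguments has such a configuration if and only if the neighborhood tiles the lattice by translations. For an arbitrary neighborhood, the condition is that it tile in layers. We also find the exact condition for rules that are invariant only under cyclic shifts. When the condition fails in dimension at least two, existence for a given rule is undecidable. The convergence theorem of Beigy and Meybodi for commutative rules fails for every neighborhood that violates the condition, whatever the activation probabilities and the learning parameter.**

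## I. Introduction

A cellular automaton is an array of identical cells, each of which observes a fixed finite set of cells around it. A learning automaton keeps a probability vector $p$ over finitely many actions. Under the linear reward-inaction algorithm $L_{R-I}$ [1], it draws an action $r$, receives a reward $\beta\in[0,1]$, and makes the update

$$p\leftarrow p+a\beta\,(e_r-p), \tag{1}$$

where $0<a<1$ is the learning parameter and $e_r$ is the unit vector of $r$. A cellular learning automaton (CLA) has one learning automaton in each cell, and a local rule computes its reward from the actions in its neighborhood.

Beigy and Meybodi studied the synchronous CLA in [2] and introduced the asynchronous CLA (ACLA) in [3]. They allow an arbitrary neighborhood vector, and they single out the *commutative* rules, whose value survives a reordering of the arguments. Theorem 6 of [3] asserts that an ACLA with a uniform commutative rule converges to a deterministic configuration that is *compatible*, meaning that no cell gains by changing its action. Their existence lemma, however, rests on Brouwer's theorem and supplies only a probabilistic configuration. This raises a question that comes before convergence.

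*For which neighborhoods does every commutative rule have a deterministic compatible configuration?*

In this paper, we answer this question for all neighborhoods, on finite and infinite lattices. The definition of commutativity in [3] can be read as invariance under cyclic shifts or under all permutations, and we treat both readings. If the lattice is finite or the neighborhood surrounds its cell, the answers are as follows.

1. For all permutations, the neighborhood must tile the lattice by translations.
2. For cyclic shifts, the map that sends each of the $m$ entries of the neighborhood vector to its index must extend to a homomorphism from the lattice to $\mathbb Z_m$.

If the cell lies on the boundary of its neighborhood, some shapes that do not tile also qualify, and we identify all of them. We further show that each neighborhood generating $\mathbb Z^d$, $d\ge2$, obeys a dichotomy: either every commutative rule has a deterministic compatible configuration, or no algorithm can tell which rules have one.

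The closest earlier results concern graphical games. Brandt, Fischer and Holzer [4] studied payoffs with several types of neighborhood symmetry. They proved that the existence of a pure equilibrium is NP-hard when the graph is part of the input, and characterized it by even cycles in a subclass. Thus symmetry is known not to guarantee existence on arbitrary graphs. Daskalakis and Papadimitriou [5] proved NEXP-completeness for identical players with unrestricted payoffs on tori of dimension at least two. To our knowledge, the neighborhoods on which symmetry does guarantee existence have not been determined before.

Several of our tools are borrowed. A set tiles exactly when the lattice can be colored so that each translate of the set contains each color once; see Axenovich et al. [6, Theorem 14]. This fact underlies the easy half of the first answer. Our regular colorings are a form of the graph coverings and fibrations used for anonymous networks [7], [8]. The reduction from the domino problem [9] follows the use of tilings in [5]. The main new steps are Lemmas 3–7, which recover the geometry from the bare existence of equilibria.

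Section II fixes the model. Section III treats rules with an arbitrary symmetry group, and section IV specializes to commutative rules. Section V gives examples, and section VI concludes.

## II. Asynchronous Cellular Learning Automata

We let the lattice be any finitely generated abelian group. This covers $\mathbb Z^d$, rings, tori and cylinders.

*Definition 1:* A uniform ACLA is a structure $(G,N,A,\mathcal F,\rho)$, where

1. $G$ is a finitely generated abelian group, whose elements are the cells.
2. $N=(x_0,\dots,x_{m-1})$ is the neighborhood vector. Its entries are distinct elements of $G$, and $x_0=0$. We also regard $N$ as a set.
3. $A$ is a nonempty finite set of actions.
4. $\mathcal F:A^N\to\mathbb R$ is the rule.
5. $\rho_u>0$ is the activation probability of cell $u$.

At each step, the cells are activated independently. An activated cell $u$ draws an action, receives the value of $\mathcal F$ on the most recent actions in $u+N$, and applies (1). For this purpose $\mathcal F$ must take values in $[0,1]$. Compatibility depends only on the order of the values, so elsewhere we allow any real values.

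Cells in different cosets of the subgroup generated by $N$ never interact. We therefore assume throughout that $N$ generates $G$.

### A. Definitions and Notations

For a function $\alpha$ on $G$, its *pattern* at $u$ is the function $\alpha_u(x)=\alpha(u+x)$, $x\in N$.

*Definition 2:* A deterministic configuration is a map $\alpha:G\to A$. Cell $u$ is *content* if $\mathcal F(\alpha_u)$ cannot be increased by changing $\alpha(u)$ alone. The configuration is *compatible* if every cell is content.

This agrees with [3, Theorem 2]. From now on, all configurations are deterministic.

*Definition 3:* Let $\Gamma$ be a group of permutations of $N$. A rule is a $\Gamma$*-rule* if $\mathcal F(w\circ\gamma)=\mathcal F(w)$ for all $w\in A^N$ and $\gamma\in\Gamma$. We call it *symmetric* when $\Gamma$ consists of all permutations, and *cyclic* when $\Gamma$ is generated by $x_i\mapsto x_{i+1}$, with indices modulo $m$. The neighborhood is $\Gamma$*-solvable* if every $\Gamma$-rule, on every finite action set, has a compatible configuration.

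Let $S_k$ be the set of sums of $k$ elements of $N$. These sets increase with $k$, and we write $S$ for their union. Every element of $G$ is a difference of two elements of $S$. Given finitely many such differences, we may add to each the sum of all the subtracted terms. Hence

$$\text{every finite subset of }G\text{ has a translate in some }S_k. \tag{2}$$

*Definition 4:* A *height* is a homomorphism $\ell:G\to\mathbb Z$ that is nonnegative on $N$. The zero map is allowed. The *layers* of $N$ are the sets $N_h=\{x\in N:\ell(x)=h\}$.

*Definition 5:* A *coloring* is a map $c$ from $G$ to any set, possibly infinite. The *type* of cell $u$ is the $\Gamma$-orbit of $c_u$. We write $u\sim v$ when $u$ and $v$ have the same type, that is, when some $\gamma\in\Gamma$ satisfies

$$c(u+x)=c(v+\gamma x)\qquad\text{for all }x\in N. \tag{3}$$

The coloring is *regular* if

- (R1) $c(u)=c(v)$ implies $u\sim v$;
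- (R2) $c(u+x)\ne c(u)$ for all $u\in G$ and $x\in N\setminus\{0\}$.

A regular coloring is *acyclic* if

- (R3) $u\sim u+s+s'$ with $s,s'\in S$ implies $u\sim u+s$.

A regular coloring is *layered* if, for some height $\ell$,

- (L1) $u\sim v$ implies $\ell(u)=\ell(v)$;
- (L2) $u\sim u+x$ for all $u\in G$ and $x\in N_0$.

*Lemma 1:* If a rule has no compatible configuration, then there is a finite set $W\subset G$ such that, in every configuration, every translate of $W$ contains a cell that is not content.

*Proof:* The configurations in which a given cell is content form a closed subset of the compact space $A^G$. These subsets have empty intersection, so finitely many of them do. Translation invariance gives the claim. ■

## III. Existence of Compatible Configurations

In this section, $\Gamma$ is arbitrary. We show that a layered coloring gives solvability, that solvability gives an acyclic coloring, and that an acyclic coloring gives a layered one.

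### A. From Colorings to Configurations

In a layered coloring, (R1) and (L1) assign a type and a height to each color. Let $C_t$ be the set of colors of type $t$, and let $u$ have type $t$. If $v\sim u$, then $c(v)$ occurs exactly once in $c_v$ by (R2), and hence exactly once in $c_u$. The colors on $u+N_0$ belong to $C_t$ by (L2), while the other colors in $c_u$ have greater height. Therefore

$$c\text{ maps }u+N_0\text{ bijectively onto }C_t. \tag{4}$$

*Lemma 2:* If a layered coloring exists, then $N$ is $\Gamma$-solvable.

*Proof:* Let $\mathcal F$ be a $\Gamma$-rule. We construct a configuration $\alpha=\varphi\circ c$, where $\varphi$ maps colors to actions. Fix an integer $J$, and define $\varphi$ arbitrarily on the colors of height greater than $J$.

Now treat the heights $J,J-1,\dots$ in turn. For each type $t$ of the current height, choose $\varphi$ on $C_t$ to maximize $\mathcal F(\varphi\circ c_u)$, where $u$ has type $t$. This quantity is the same for all such $u$. It involves only $C_t$ and colors of greater height, on which $\varphi$ is already defined.

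By (R2), changing $\alpha(u)$ alone has the same effect on the pattern at $u$ as changing $\varphi$ at $c(u)$. Thus all cells of height at most $J$ are content. Since $J$ is arbitrary, Lemma 1 gives a compatible configuration. ■

### B. From Configurations to Colorings

We use solvability for countably many rules at once. Given finite sets $B_1,B_2,\dots$, put $A_k=B_1\times\dots\times B_k$, with $A_0$ a singleton. A *request* is a triple $(k,B,f)$, where $k\ge0$, $B$ is a nonempty finite set, and $f$ is an integer-valued $\Gamma$-rule on the action set $A_k\times B$. We identify $B$ with $\{0,\dots,|B|-1\}$, so that there are countably many requests for each $k$.

*Lemma 3:* Suppose that $N$ is $\Gamma$-solvable. Then there are finite sets $B_j$ and maps $c_j:G\to B_j$, $j\ge1$, with the following property. For every request $(k,B,f)$, there is $j>k$ with $B_j=B$ such that, in the configuration $((c_1,\dots,c_k),c_j)$, no cell can increase $f$ by changing only its $B$-coordinate.

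We call $c_j$ an *answer* to the request.

*Proof:* We define the sets recursively. Write $j=2^k(2i-1)$, so that $k<j$. Let $(k,B_j,f_j)$ be the $i$th request with first entry $k$. Every request is eventually listed.

For each $n$, regard $f_1,\dots,f_n$ as $\Gamma$-rules on $A_n$, and put $\mathcal F_n=\sum_{j\le n}\omega_jf_j$. Choose the weights, starting from the last, so that

$$\omega_j>\sum_{j<i\le n}\omega_i\,(\max f_i-\min f_i).$$

The rule $\mathcal F_n$ has a compatible configuration. In it, no cell can increase $f_j$ by changing its $j$th coordinate. Such a change would leave $f_1,\dots,f_{j-1}$ fixed, gain at least $\omega_j$ in the $j$th term, and lose less than $\omega_j$ in the later terms.

Pass to a subsequence of $n$ along which each coordinate at each cell is eventually constant. Each of the inequalities just obtained involves finitely many coordinates, so it holds in the limit. ■

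*Lemma 4:* The coloring $c=(c_1,c_2,\dots)$ of Lemma 3 is acyclic.

*Proof:* Every answer is a coordinate of $c$, so its value at a cell depends only on the color of that cell. We write a pattern over $A_k\times B$ as $(w,b)$, with $w\in A_k^N$ and $b\in B^N$.

To prove (R1), fix $k$. Let $B$ be the set of $\Gamma$-orbits in $A_k^N$, and let $f(w,b)$ count the $x\in N$ for which $b(x)$ is the orbit of $w$. The answer at $u$ must be the orbit of $(c_1,\dots,c_k)_u$. Thus, if $c(u)=c(v)$, then for each $k$ some $\gamma$ satisfies (3) in the first $k$ coordinates. Since $\Gamma$ is finite, one $\gamma$ works for all $k$.

To prove (R2), take $k=0$ and $|B|=m$. Let $-f$ count the pairs of distinct positions at which $b$ agrees. A cell can always choose a value unused by the other $m-1$ cells of its neighborhood, so the answer does so.

To prove (R3), suppose that $u\sim u+s+s'$ but $u\not\sim u+s$. Draw an arrow $z\to z'$ between two colors if $z'$ occurs in the patterns of the cells of color $z$. This is well defined by (R1). A walk with steps in $N$ from $u$ through $u+s$ to $u+s+s'$ gives a path of arrows. The path closes up, because $c(u)$ occurs in the pattern at $u+s+s'$.

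Some arrow of this closed path joins colors of different types. Completing that arrow by a shortest return path, we obtain distinct colors

$$z_1\to z_2\to\dots\to z_r\to z_{r+1}=z_1$$

whose types $t_1,\dots,t_r$ satisfy $t_r\ne t_1$. Only finitely many colors occur in these types. Choose $k$ so large that their first $k$ coordinates distinguish them, and identify them with their truncations.

We now set up a game of matching pennies around the cycle. Let $B=\{0,1\}$, let $\varepsilon_i=0$ for $i<r$, and let $\varepsilon_r=1$. Define the $\Gamma$-rule

$$f(w,b)=\sum_{i:\;w\in t_i}m^i\,\#\{(x,y)\in N^2:\ w(x)=z_i,\ w(y)=z_{i+1},\ b(x)+b(y)\equiv\varepsilon_i\},$$

where congruences are modulo 2. Let $b_i$ be the value of the answer on the cells of color $z_i$.

Suppose that $b_i+b_{i+1}\not\equiv\varepsilon_i$, and let a cell of color $z_i$ flip its bit. By (R2), it is the only cell of that color in its pattern. The $i$th term therefore rises from $0$ to at least $m^i$. The only other term that can change is the one whose second color is $z_i$. For $i>1$, this is term $i-1$, which changes by at most $(m-1)m^{i-1}$. For $i=1$, it is term $r$, which is absent because $t_r\neq t_1$. So the flip increases $f$, which is impossible.

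Hence $b_i+b_{i+1}\equiv\varepsilon_i$ for every $i$. Summing around the cycle gives $0\equiv1$, a contradiction. ■

### C. Construction of the Height

A subset of $G$ is *syndetic* if it meets every translate of some finite set. Call a property of a cell $u$ *local* if, for a fixed finite set $U$, it depends only on which pairs $y,y'\in U$ satisfy $c(u+y)=c(u+y')$. For example, $u\sim u+\delta$ is a local property for each fixed $\delta$. A coloring is *uniformly recurrent* if, for every local property, the set of cells having it is empty or syndetic.

*Lemma 5:* If an acyclic coloring exists, then a uniformly recurrent acyclic coloring exists.

*Proof:* Identify a coloring with the equivalence relation of having equal colors, which is a point of the compact space $\{0,1\}^{G\times G}$. Each instance of the equivalence axioms and of (R1)–(R3) involves finitely many coordinates. So the acyclic colorings form a nonempty, closed, translation-invariant set.

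Take a minimal such subset $X$. The translates of any nonempty relatively open subset of $X$ cover $X$, and finitely many suffice. Hence every point of $X$ is uniformly recurrent. ■

Let $D$ be the subgroup of $G$ generated by the differences $v-u$ with $u\sim v$. A height satisfying (L1) must vanish on $D$. But (R3) constrains only single differences, and sums of differences that occur at unrelated places need not be differences. The next lemma bridges this gap by a drift argument of Foster–Lyapunov type.

*Lemma 6:* Let $c$ be regular and uniformly recurrent. For every $\sigma\in D$, there are $u\in G$ and $k\ge1$ with $u\sim u+k\sigma$.

*Proof:* Fix a homomorphism $G\to\mathbb Z^d$ with finite kernel. Norms, inner products and expectations below refer to images under this map. In particular, balls in $G$ are finite.

Choose a finite set $\Delta=-\Delta$ of differences between cells of equal type that contains $0$ and generates $D$. The function $\max_{\delta\in\Delta}|\langle\cdot,\delta\rangle|$ is a norm on the real span of $D$. So there is $\eta>0$ such that, for each $e\in D$, some $\delta(e)\in\Delta$ satisfies

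$$\langle e,\delta(e)\rangle\le-\eta|e|.$$

Each set $E_\delta=\{w:w\sim w+\delta\}$, $\delta\in\Delta$, is nonempty and hence syndetic. By (2), there is $L$ such that every translate of $S_L$ meets every $E_\delta$.

Fix $K\ge1$. For cells $w_0\sim w_1\sim\dots\sim w_K$, not necessarily distinct, put

$$e_j=w_j-w_0-j\sigma\in D,\qquad V=\sum_{j=1}^K|e_j|^2 .$$

Since $V$ is a nonnegative integer, we can choose a tuple that minimizes it over all types. We modify this tuple at random in two stages.

In the first stage, choose $\gamma_j\in\Gamma$ with $c(w_0+x)=c(w_j+\gamma_jx)$ for all $x$, taking $\gamma_0$ to be the identity. Draw $x$ uniformly from $N$, and move each $w_j$ to $w_j+\gamma_jx$. By (R1), the cells again share a type. Perform this move $L$ times in all, choosing the $\gamma_j$ anew each time.

Viewed alone, each cell performs a random walk with independent uniform steps in $N$. Hence the change in $e_j$ has mean zero and norm at most $2L\max_{x\in N}|x|$. Moreover, cell $j$ ends in $E_{\delta(e_j)}$ with probability at least $m^{-L}$, where $e_j$ denotes the initial value.

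In the second stage, for each $j\ge1$ for which this event occurs, add $\delta(e_j)$ to cell $j$. The cells still share a type. The new values $e'_j$ satisfy

$$\mathrm E\,|e_j'|^2\le|e_j|^2-2\eta m^{-L}|e_j|+C, \tag{5}$$

where $C=1+(2L\max_{x\in N}|x|+\max_{\delta\in\Delta}|\delta|)^2$.

Summing (5) and using the minimality of $V$ gives $\sum_j|e_j|\le KR$, where $R=Cm^L/(2\eta)$ does not depend on $K$. So $|e_j|\le2R$ for at least $K/2$ indices. This ball is finite, so for large $K$ there are $i<j$ with $e_i=e_j$. Then $w_i\sim w_j=w_i+(j-i)\sigma$. ■

*Lemma 7:* Every uniformly recurrent acyclic coloring is layered.

*Proof:* Let $P$ be the set of $x\in N$ such that $x+s\in D$ for some $s\in S$. Consider the convex cone generated by the image of $N$ in the rational vector space $(G/D)\otimes\mathbb Q$. If $x\in N$ and $-x$ lies in this cone, then $kx+s\in D$ for some $k\ge1$ and $s\in S$, and so $x\in P$.

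By Farkas' lemma, for each $x\in N\setminus P$ there is therefore a rational linear functional that is nonnegative on the cone and positive at $x$. Adding these functionals and clearing denominators gives a height $\ell$ that vanishes on $D$ and is positive on $N\setminus P$. It vanishes on $P$, because $x+s\in D$ implies $\ell(x)+\ell(s)=0$. Thus $N_0=P$, and (L1) holds.

It remains to prove (L2). Adding one relation $x+s\in D$ for each $x\in N_0$ gives an element $\sigma\in D\cap S$ such that $\sigma-x\in S$ for all $x\in N_0$. Since $\ell(\sigma)=0$, it is a sum of elements of $N_0$.

Call a cell $u$ *full* if $u\sim u+x$ for all $x\in N_0$. We make two observations.

1. If $u\sim u+k\sigma$ for some $k\ge1$, then $u$ is full. This follows from (R3) with $s=x$ and $s'=k\sigma-x$.
2. If $u$ is full and $v\sim u$, then $v$ is full. Indeed, the permutation $\gamma$ in (3) preserves heights by (R1) and (L1). So it permutes $N_0$, and $v+\gamma x\sim u+x\sim v$ for $x\in N_0$.

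By the second observation, if $u$ is full, then all cells $u+j\sigma$, $j\ge0$, are full and have the type of $u$.

Let $Y$ be the set of cells $v$ for which the cells $v+j\sigma$, $j\ge0$, have only finitely many types. By Lemma 6 and the first observation, some cell $u_0$ is full, and so $u_0\in Y$. A type determines the colors in its patterns, and by (R1) it determines their types. Hence $Y+N\subset Y$, and $u_0+S\subset Y$.

For $v\in Y$, two of the cells $v+j\sigma$ have the same type. So $v+j\sigma$ is full for all large $j$. Together with (2), this shows that every finite subset of $G$ has a translate consisting of full cells. The set of cells that are not full is thus not syndetic. By uniform recurrence it is empty, which is (L2). ■

### D. Existence and Convergence Results

*Theorem 1:* A neighborhood is $\Gamma$-solvable if and only if it admits a layered coloring.

*Proof:* Sufficiency is Lemma 2. Necessity follows from Lemmas 3, 4, 5 and 7. ■

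*Theorem 2:* Suppose that $N$ admits no layered coloring. Then there are a $\Gamma$-rule with values in $[1/2,1]$ and a finite set $W\subset G$ with the following property. For all activation probabilities, all $a\in(0,1)$ and all initial conditions, the ACLA converges almost surely, cell by cell, to a deterministic configuration in which every translate of $W$ contains a cell that is not content.

*Proof:* By Theorem 1, some $\Gamma$-rule has no compatible configuration. Rescale it into $[1/2,1]$, and take $W$ from Lemma 1.

Convergence follows from the usual absorption argument for $L_{R-I}$. At any time, let $r$ be a most probable action of cell $u$. Each choice of $r$ multiplies $1-p_{ur}$ by at most $1-a/2$, whatever the neighbors do. The conditional probability that $u$ chooses $r$ at all later activations is therefore at least

$$\prod_{j\ge0}\Big(1-\big(1-1/|A|\big)(1-a/2)^j\Big)>0.$$

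By Lévy's zero-one law, the action of $u$ is almost surely eventually constant. Since $u$ is activated infinitely often, $p_u$ tends to the corresponding unit vector. ■

## IV. Asynchronous Cellular Learning Automata using Commutative Rules

In this section, we make Theorem 1 explicit for symmetric and for cyclic rules.

*Definition 6:* The neighborhood *tiles* $G$ if $G$ is a disjoint union of translates of $N$. It *tiles in layers* if there are a height $\ell$ and a set $T\subset G$ such that

$$|(u+N_h)\cap T|=\frac{|N_h|}{|N_0|}\qquad\text{for all }u\in G,\ h\ge0. \tag{6}$$

In words, the translates of the bottom layer by $-T$ cover the lattice exactly once, and the same translates of each other layer cover it evenly. For $\ell=0$, this is ordinary tiling.

The zero map is the only height if $G$ is finite, if $N=-N$, or if $G=\mathbb Z^d$ and $0$ is interior to the convex hull of $N$.

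*Theorem 3:* Every symmetric rule has a compatible configuration if and only if $N$ tiles in layers. When zero is the only height, this holds if and only if $N$ tiles $G$.

*Proof:* By Theorem 1, it suffices to compare (6) with the existence of a layered coloring.

Suppose that (6) holds. Let $\kappa(u)$ be the unique $x\in N_0$ with $u+x\in T$, and put $c(u)=(\ell(u),\kappa(u))$. For $x\in N_0$, the color $(\ell(u)+h,x)$ occurs in $c_u$ exactly

$$|(u+x+N_h)\cap T|=|N_h|/|N_0|$$

times. Thus $u\sim v$ if and only if $\ell(u)=\ell(v)$, and $c(u)$ occurs once in $c_u$. So $c$ is layered.

Conversely, let $c$ be layered. Choose one color of each type, and let $T$ be the set of cells with a chosen color. Put $g_h(u)=|(u+N_h)\cap T|$. By (4), $g_0=1$ everywhere. If $u\sim v$, the permutation in (3) preserves colors and heights, so $g_h(u)=g_h(v)$. By (L2),

$$|N_0|\,g_h(u)=\sum_{x\in N_0}g_h(u+x)=\sum_{y\in N_h}g_0(u+y)=|N_h|,$$

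which is (6). ■

For cyclic rules, index $N$ by $\mathbb Z_m$. For $H\subset\mathbb Z_m$, let $\Lambda_H$ be the subgroup of $G$ generated by the elements $x_i+x_j-x_{i+j}$ with $i\in\mathbb Z_m$ and $j\in H$.

*Theorem 4:* Every cyclic rule has a compatible configuration if and only if there is a subgroup $H$ of $\mathbb Z_m$ such that

1. $x_j\notin\Lambda_H$ for all $j\in H\setminus\{0\}$;
2. some height vanishes on $\Lambda_H$ and has $N_0=\{x_j:j\in H\}$.

When zero is the only height, this holds if and only if $x_j\mapsto j$ extends to a homomorphism $G\to\mathbb Z_m$.

*Proof:* Given $H$ and the height $\ell$, put $c(u)=u+\Lambda_H$. Cells of equal color have equal patterns, which gives (R1). The two conditions show that no nonzero $x_j$ lies in $\Lambda_H$, which gives (R2). The least height of a color in $c_u$ is $\ell(u)$, which gives (L1). Finally,

$$c(u+x_j+x_i)=c(u+x_{i+j})\qquad(u\in G,\ i\in\mathbb Z_m,\ j\in H), \tag{7}$$

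which gives (L2). So Theorem 1 applies.

Conversely, take a layered coloring and put $H=\{j:\ell(x_j)=0\}$. For $u\in G$ and $j\in H$, condition (L2) gives $k$ with $c(u+x_j+x_i)=c(u+x_{i+k})$ for all $i$. Setting $i=j-k$ and using (R2) shows that $k=j$.

Thus (7) holds, and $c$ is invariant under $\Lambda_H$. Condition 1 follows from (R2), and condition 2 from (R1) and (L1). In particular, $\ell(x_{i+j})=\ell(x_i)$ for $j\in H$, so $H$ is a subgroup.

If zero is the only height, then $H=\mathbb Z_m$. The map $j\mapsto x_j+\Lambda_H$ is then a homomorphism onto $G/\Lambda_H$, and condition 1 says that it is injective. Its inverse gives the required extension. Conversely, such an extension vanishes on $\Lambda_{\mathbb Z_m}$ and so implies condition 1. ■

The next theorem shows that one rule without a compatible configuration is enough to make the general problem undecidable. It applies to both symmetric and cyclic rules.

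*Theorem 5:* Let $G=\mathbb Z^d$ with $d\ge2$, and fix a neighborhood that is not $\Gamma$-solvable. Then it is undecidable whether a given rational-valued $\Gamma$-rule has a compatible configuration.

*Proof:* We use Berger's theorem [9]. Given a finite set $\Theta$ and relations $\Theta_1,\Theta_2\subset\Theta^2$, it is undecidable whether $\mathbb Z^2$ can be filled with symbols of $\Theta$ so that horizontally adjacent pairs lie in $\Theta_1$ and vertically adjacent pairs lie in $\Theta_2$. By compactness, it is enough to fill a quadrant.

Fix a $\Gamma$-rule $\mathcal F_0$ on an action set $B$ that has no compatible configuration. We may take its values to be rational and in $[0,1/2]$. Fix linearly independent $y_1,y_2\in N$. Let $Q=(\mathbb Z/n\mathbb Z)^d$, where $n$ is sufficiently large in terms of $N$. In $Q$,

$$N\setminus\{0\}\subset N+\delta\quad\text{implies}\quad\delta=0. \tag{8}$$

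Indeed, for large $n$ the inclusion lifts to $\mathbb Z^d$. If $\delta\ne0$, repeated subtraction of $\delta$ then leads from each element of $N$ to $0$. So $N$ would lie on a line, which it does not.

*The rule.* An action consists of a label in $Q$, a symbol in $\Theta$, an element of $B$, and a flag in $\{0,1\}$. A pattern is *valid with center* $q$ if its labels are the $m$ elements of $q+N$ and, for $i=1,2$, the symbols at the labels $q$ and $q+y_i$ form a pair in $\Theta_i$. By (8), the center is unique.

An invalid pattern earns twice its number of raised flags. A valid pattern earns $3m$, plus twice the number of raised flags at labels other than $q$, plus $1$ if the flag at label $q$ equals the maximum of the other flags. In both cases, if any flag is raised, we add the value of $\mathcal F_0$ on the $B$-coordinates. This is a $\Gamma$-rule, and it is computable from $(\Theta,\Theta_1,\Theta_2)$.

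*A filling gives a compatible configuration.* Copy the filling onto each coset of $\mathbb Zy_1+\mathbb Zy_2$. Give cell $u$ the label $u\bmod n$, lower all flags, and choose the $B$-coordinates arbitrarily. Each cell earns $3m+1$.

A cell that changes its label makes its pattern invalid by (8), and an invalid pattern earns at most $2m+1/2$. A cell that keeps its label and a valid pattern earns $3m+1$ with its flag lowered, and at most $3m+1/2$ with it raised. So every cell is content.

*A compatible configuration gives a filling.* Consider a cell whose flag is lowered. Raising the flag never decreases the $\mathcal F_0$ term. It gains at least $1$ in the other terms unless the pattern is valid, is centered at the cell's own label, and contains no raised flag. So these three properties hold at every such cell.

Consequently, if some cell $v$ has its flag raised, then so do all cells of $v-S$. All these cells are then content for $\mathcal F_0$ in the $B$-coordinates. This contradicts Lemma 1 and (2). Hence no flag is raised, and the labels $\lambda(u)$ satisfy

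$$\lambda(u+x)=\lambda(u)+\pi_u(x)\qquad(x\in N)$$

in $Q$, where each $\pi_u$ is a permutation of $N$ fixing $0$.

Assign the vector $\pi_u(x)\in\mathbb Z^d$ to the edge from $u$ to $u+x$. The group $\mathbb Z^d$ has a finite presentation with generators $N\setminus\{0\}$. Around any defining relation, the signed sum of the assigned vectors is divisible by $n$ and bounded in terms of $N$. It is therefore zero. So there is a lift $\Psi:\mathbb Z^d\to\mathbb Z^d$ of $\lambda$ with $\Psi(u+x)=\Psi(u)+\pi_u(x)$.

By induction, $\Psi(S_k)=\Psi(0)+S_k$. Counting shows that $\Psi$ is injective on each $S_k$, so it maps $S$ bijectively onto $\Psi(0)+S$. Place the symbol of each $u\in S$ at $\Psi(u)$. The point $\Psi(u)+y_i$ receives the symbol of the neighbor of $u$ with label $\lambda(u)+y_i$. Since all patterns are valid, this fills the quadrant $\{\Psi(0)+jy_1+ky_2:j,k\ge0\}$. ■

## V. Numerical Examples

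The rules in section III may have many actions. For centrally symmetric neighborhoods, one explicit rule with three actions already decides whether all symmetric rules have a compatible configuration.

*Theorem 6:* Let $N=-N$ and $A=\{0,1,2\}$. For a pattern with $i$ ones and $j$ twos, put

$$\mathcal F=\begin{cases}1,&(i,j)=(1,0),\\ -3mi-j,& i\le1,\ (i,j)\ne(1,0),\\ -3mi+j,& i\ge2.\end{cases}$$

The compatible configurations of this symmetric rule are exactly the indicator functions of the sets $T$ for which the translates $t+N$, $t\in T$, partition $G$.

*Proof:* Suppose that a cell sees $i$ ones and $j$ twos among the other cells of its neighborhood. Comparing the three values shows that its unique best action is $1$ if $i=j=0$, is $2$ if $i\ge2$, and is $0$ otherwise.

In a compatible configuration, a cell playing $1$ therefore sees only zeros. A cell playing $2$ would see a cell playing $1$ and, since $N=-N$, would be seen by it. So no cell plays $2$. Each cell playing $0$ must then see exactly one cell playing $1$. Thus the cells playing $1$ form a set $T$ as stated. The converse follows from the same list of best actions. ■

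Table I lists this rule for $N=(0,-1,1)$, after an order-preserving change of its values.

**TABLE I. A symmetric rule for the linear ACLA**

| actions, in any order | 001 | 000 | 002 | 022 | 222 | 012 | 122 | 112 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\beta$ | 1 | .95 | .90 | .85 | .80 | .75 | .70 | .65 | .60 | .55 |

On a ring of $n\ge3$ cells, its only compatible configurations are the shifts of $001001\cdots$, and these require $3\mid n$. On a ring of 4 or 20 cells, the ACLA thus ends in an incompatible configuration with probability one. The best actions are unique, so small perturbations of the rewards do not help. The periodic boundary is not the cause either. For a line of $n\ge2$ cells between two boundary cells fixed at action $1$, the same argument gives a compatible configuration only when $n\equiv2\pmod3$.

This contradicts [3, Theorem 6] under either reading of commutativity. The proof given there takes the derivative of the total average reward $\mathcal D$ with respect to $p_{ur}$ to be three times the average reward of action $r$ at cell $u$. With $\mathcal F$ extended multilinearly, the derivative is in fact

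$$\mathcal F(p_{u-2},p_{u-1},e_r)+\mathcal F(p_{u-1},e_r,p_{u+1})+\mathcal F(e_r,p_{u+1},p_{u+2}).$$

Only the middle term is that average reward. The other two involve different cells, so reordering arguments does not make them equal to it.

Table II gives further cases of Theorems 3 and 4. In it, $\mathbf i$ and $\mathbf j$ are the unit vectors of $\mathbb Z^2$. The second row uses Newman's criterion [10]: a set of integers of prime size $p$ tiles $\mathbb Z$ if and only if all its nonzero differences have the same $p$-adic valuation.

**TABLE II. Does every rule have a compatible configuration?**

| lattice | neighborhood vector | symmetric rules | cyclic rules |
|---|---|---|---|
| $\mathbb Z_n$, $n\ge3$ | $(0,-1,1)$ | iff $3\mid n$ | iff $3\mid n$ |
| $\mathbb Z$ | $(0,1,k,-k,-1)$, $k\ge2$ | iff $k\equiv\pm2 \pmod 5$ | iff $k\equiv2 \pmod 5$ |
| $\mathbb Z^2$ | $(0,\mathbf i,\mathbf j,-\mathbf j,-\mathbf i)$ | yes | yes |
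| $\mathbb Z^2$ | $(0,\mathbf i,\mathbf j,-\mathbf i,-\mathbf j)$ | yes | no |

The last two rows describe the same von Neumann neighborhood. By Theorem 5, exchanging two entries of its vector changes the existence problem for cyclic rules from trivial to undecidable.

The layers in Theorem 3 are needed. The set $N=\{-1,0,1\}\times\{0,1,3\}$ does not tile $\mathbb Z^2$, because a tiling would induce on each vertical line a tiling of $\mathbb Z$ by $\{0,1,3\}$, contrary to Newman's criterion. It does tile in layers, with $\ell$ the second coordinate and $T=3\mathbb Z\times\mathbb Z$. So every symmetric rule has a compatible configuration. The translate $\{-1,0,1\}\times\{-1,0,2\}$ has the cell in its interior, and for it the existence problem is undecidable.

Finally, Golomb and Welch [11] conjectured that the $\ell^1$ ball of radius $r$ does not tile $\mathbb Z^d$ when $d\ge3$ and $r\ge2$. By Theorem 3, their conjecture is equivalent to the statement that each of these von Neumann neighborhoods carries a symmetric rule with no compatible configuration.

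## VI. Conclusions

We determined exactly when commutativity guarantees a deterministic compatible configuration. For symmetric rules, the neighborhood must tile in layers, which is ordinary tiling on finite lattices and for neighborhoods that surround their cell. For cyclic rules, the condition is algebraic and depends on the order of the neighborhood vector. When the condition fails, some commutative rule defeats every choice of activation probabilities and learning parameter, and in dimension at least two the existence problem is undecidable. When it holds, a compatible configuration always exists. Whether the ACLA reaches one is a separate question, which these results do not settle.
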